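# Lipschitz-Bounded KKL Observers Are Nearly Bayes-Optimal at All Noise Levels Simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy is lost when the optimal nonlinear filter is replaced by a Kazantzis-Kravaris/Luenberger (KKL) observer, namely a linear time-invariant (LTI) system followed by a static map. We consider an autonomous $C^2$ system in steady state, measured in white noise of intensity $\sigma$. We prove that if the system has any KKL observer with a Lipschitz static map, then for every $\varepsilon>0$ it has one whose mean squared error exceeds that of the optimal filter by at most $\varepsilon\sigma^2$, *for all $\sigma>0$ at once*. The observer does not depend on $\sigma$. The invariant distribution is arbitrary, and no hyperbolicity, mixing, or density is assumed. The main step shows that the memory needed by the optimal filter is bounded uniformly in the noise level. A case study on a horseshoe shows that every smooth left inverse can be worse by an arbitrarily large factor.

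## I. Introduction

The best mean-square estimate of the state of a nonlinear system is its conditional expectation given the past measurements. Computing it requires the model, the noise level, and in general an infinite-dimensional recursion. The KKL observer [1]–[4] is far simpler. It passes the output through a stable LTI system, whose state converges to a function $T(x)$ of the plant state, and applies a left inverse $S$ of $T$. Under suitable observability conditions $S$ can be taken Lipschitz [5], [6], and it can be learned from simulated data [7].

The behavior of this structure under noise is less well understood. Tang [8] proposed to represent $S$ by a Lipschitz-bounded neural network [9], and related its loss to the Lipschitz constant and to the $H_2$-norm of the LTI part. In his experiments the best Lipschitz bound changed with the noise level, and the joint choice of the two parts was left open. Other works give tuning criteria [10] or error bounds for learned observers [11], [12]. Closest to our aim, Galimberti et al. [13] train nonlinear observer dynamics to match a first-order approximation of the minimum-energy estimator. These results do not bound the gap to the optimal filter. It is thus unclear whether linear dynamics, a Lipschitz bound, or ignorance of the noise level entails an unavoidable loss.

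At one fixed noise level, the gap can be closed by martingale convergence and universal approximation in the spirit of Boyd and Chua [14]. That argument gives no control as $\sigma\to0$, where the filter can exploit ever finer structure of the invariant distribution. For deterministic dynamics, filtering theory offers error bounds of order $\sigma^2$ [15], and stability for a fixed observation model under uniform hyperbolicity [16] or informative observations [17]. What is needed here is forgetting that is uniform in $\sigma$ and measured on the scale $\sigma$. To our knowledge, no such result is available for general invariant distributions.

This work proves that result (Theorem 1) and uses it to construct one Lipschitz KKL observer satisfying
$$R_S(\sigma)\le R_*(\sigma)+\varepsilon\sigma^2\qquad\text{for all }\sigma>0,$$
where $R_S$ and $R_*$ are the losses of the observer and of the optimal filter (Theorem 2). Its LTI part is obtained by appending first-order lags to any given Lipschitz KKL observer. For systems with positive entropy, the loss is within a factor $1+\varepsilon$ of the optimum on any prescribed range $(0,\bar\sigma]$.

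Several ideas are borrowed. The partition in Lemma 2 follows Mañé [18]. The near independence of past and future used in Lemma 3 is inspired by the dimension theory of invariant measures [19]–[21]. Deducing filter stability from relative entropy and deconvolution follows [22], [17]. Reading the noise level from redundant coordinates is the mechanism behind blind denoising [23].

## II. Preliminaries

We consider the system
$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\ y\in\mathbb R^p,$$
with $f,h$ of class $C^2$ and flow $\Phi_t$. The states lie in a compact set $\mathcal X$ with $\Phi_t(\mathcal X)=\mathcal X$. After a cutoff away from $\mathcal X$, we may assume that $f$ and $h$ have compact support. Fix $\Lambda\ge1$ such that $\|D\Phi_t\|\le e^{\Lambda|t|}$ for all $t$, and $D\Phi_t$ is $e^{\Lambda|t|}$-Lipschitz for integer $t$.

We write $x_t=\Phi_t(x)$ and, for a second point $x'$, $\Delta_t=x'_t-x_t$. The $L^q$-norm of a random vector is $\|\cdot\|_q$. Constants $C$ may change between occurrences and never depend on $\sigma$.

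### A. KKL Observer

For a Hurwitz matrix $A$, the solution of $\dot z=Az+By$ converges exponentially to $T(x_t)$, where
$$T(x)=\int_0^\infty e^{At}Bh(x_{-t})\,dt .$$

**Definition 1.** A *Lipschitz KKL observer* is a triple $(A,B,S)$ such that $A$ is Hurwitz, $(A,B)$ is controllable, $S:\mathbb R^{n_z}\to\mathbb R^n$ is Lipschitz, and $S\circ T=\mathrm{id}$ on $\mathcal X$. Its estimate is $S(z)$.

We use Kirszbraun's theorem, by which a Lipschitz map on a subset of a Euclidean space extends to the whole space with the same constant.

### B. Lyapunov Exponents and Entropy

Let $\mu$ be an invariant probability measure on $\mathcal X$, and let $x\sim\mu$. Entropy and mutual information are denoted by $H$ and $I$. The Kolmogorov-Sinai entropy of $\Phi_1$ is $h_\mu$, which is finite. For a partition $\alpha$, let $\alpha_{[s,t)}$ list the atoms visited at the integer times in $[s,t)$. The following facts are classical [24].

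**Fact 1 (Oseledets).** For almost every $x$ there is a measurable invariant splitting $\mathbb R^n=E^u\oplus E^{cs}$, with projections $\Pi^u,\Pi^{cs}$, such that
$$\limsup_{j\to\infty}\tfrac1j\log\|D\Phi_j(x)\Pi^{cs}\|\le0,\qquad \limsup_{j\to\infty}\tfrac1j\log\|D\Phi_{-j}(x)\Pi^{u}\|\le-\lambda_{\min}(x).$$
Here $\lambda_{\min}$ is the smallest positive Lyapunov exponent, or $\infty$ if there is none.

**Fact 2.** If $H(\alpha)<\infty$, then $H(\alpha_{[0,L)})/L$ converges to a limit $h_\mu(\alpha)\le h_\mu$. Along finite partitions with diameters tending to zero, $h_\mu(\alpha)\to h_\mu$. The map $\mu\mapsto h_\mu$ is affine.

Let $Q_r(v)=\lfloor e^rv\rfloor\in\mathbb Z^n$ label the grid cell of side $e^{-r}$ containing $v$.

**Lemma 1.** *Let $v,v'$ be random vectors in $\mathbb R^n$, conditionally independent given a $\sigma$-field $\mathcal G$. Then, with $C$ depending only on $n$,*
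$$H(Q_r(v)\mid\mathcal G)\le C+(n+1)\,\mathbb E\log(1+e^r\|v-v'\|).$$

*Proof.* The left side equals $H(Q_r(v)\mid\mathcal G,v')\le H(Q_r(v)-Q_r(v'))$. Apply Gibbs' inequality with the distribution on $\mathbb Z^n$ proportional to $(1+\|j\|)^{-n-1}$. ∎

We mostly apply Lemma 1 to a *copy of $x$ given $\mathcal G$*. This is a point $x'$ with the same conditional law as $x$ and conditionally independent of it. It shares with $x$ every label that is determined by $\mathcal G$.

## III. Analysis on the Excess Loss

**Assumption 1 (Stationarity).** The state $x=x_0$ has an invariant distribution $\mu$ on $\mathcal X$.

**Assumption 2 (Noisy measurements).** The measurement is $dY=h(x_t)\,dt+\sigma\,dW$, where $W$ is a two-sided standard Wiener process independent of $x$.

**Assumption 3 (Base observer).** There is a Lipschitz KKL observer $(A_0,B_0,S_0)$.

Assumption 3 is clearly necessary for our conclusion. It holds, for example, for smooth systems that are differentially observable in the Lipschitz sense [6, Theorem 3.7].

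Let $Y_{[s,t]}$ denote the increments of $Y$ on $[s,t]$, and let $\mathcal Y$ be generated by all increments before time $0$. In steady state, $z(t)=\int_{-\infty}^te^{A(t-s)}B\,dY(s)$. Define
$$R_S(\sigma)=\mathbb E\|S(z(0))-x\|^2,\qquad R_*(\sigma)=\mathbb E\|\mathbb E[x|\mathcal Y]-x\|^2 .$$
No causal estimator has a loss below $R_*$. By orthogonality,
$$R_S(\sigma)-R_*(\sigma)=\|S(z(0))-\mathbb E[x|\mathcal Y]\|_2^2. \tag{1}$$

The base observer has state $z^0(t)=T_0(x_t)+\sigma v(t)$, where $v(t)\sim\mathcal N(0,\Sigma_0)$ is independent of $x$ and $\Sigma_0\succ0$. Its estimate $\tilde x(t)=S_0(z^0(t))$ therefore satisfies
$$\|\tilde x(t)-x_t\|\le C\sigma\|v(t)\|. \tag{2}$$

Let $P_u$ be the law of $\int u\,dt+W$ on $[0,\tau]$. The relative entropy between $P_u$ and $P_{u'}$ is $\|u-u'\|_{L^2}^2/2$, and mutual information is at most the mean relative entropy to any reference law. Hence, if $(x,\mathcal G)$ is independent of the noise on $[0,\tau]$ and $\hat y$ is a $\mathcal G$-measurable path,
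$$I(x;Y_{[0,\tau]}\mid\mathcal G)\le\frac1{2\sigma^2}\,\mathbb E\int_0^\tau\|y-\hat y\|^2dt. \tag{3}$$

### A. Entropy Production at a Fixed Resolution

For the next lemma, suppose that $\lambda_{\min}>2\chi$ almost everywhere, with $0<\chi\le1$. For $0<\eta\le\chi/2$, define
$$K(x)=\sup_{j\ge0}\max\left\{1,\ e^{-\eta j}\|D\Phi_j(x)\Pi^{cs}\|,\ e^{2\chi j}\|D\Phi_{-j}(x)\Pi^u\|\right\}.$$
This is finite almost everywhere, and invariance of the splitting gives $K(x_1)\le e^{2\Lambda}K(x)$. Choose $K_0$ such that $\Gamma=\{K\le K_0\}$ has measure at least $1-\eta$. Times in this subsection are integers.

**Lemma 2.** *There is a partition $\alpha$, modulo a null set, with finite entropy and the following property. If $x_{t_0},x_{t_1}\in\Gamma$, and $x'$ has the same itinerary $\alpha_{[t_0,t_1)}$ as $x$, then for $t_0\le t\le t_1$,*
$$\|\Delta_t\|\le2K_0w_t,\qquad w_t:=e^{2\eta(t-t_0)}\|\Delta_{t_0}\|+e^{-\chi(t_1-t)}\|\Delta_{t_1}\|.$$

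*Proof.* Let $\kappa>0$ be small. Take the complement of $\Gamma$ as one atom. Cut the part of $\Gamma$ with first return time $j$ by a grid of diameter $\kappa K_0^{-1}e^{-3\Lambda j}$. This gives $e^{O(j)}$ pieces. The return time is integrable by Kac's lemma, so $H(\alpha)<\infty$.

Put $\rho_t=\Delta_{t+1}-D\Phi_1(x_t)\Delta_t$, so that $\|\rho_t\|\le e^\Lambda\|\Delta_t\|^2$. During an excursion of length $j$ from $\Gamma$, we have $K(x_{t+1})\le K_0e^{2\Lambda j}$, and $\|\Delta_t\|$ is at most $e^{\Lambda(j-1)}$ times the grid diameter. Thus $K(x_{t+1})\|\rho_t\|\le\kappa\|\Delta_t\|$ for $t_0\le t<t_1$.

Apply variation of constants forward from $t_0$ in $E^{cs}$ and backward from $t_1$ in $E^u$:
$$\|\Delta_t\|\le K_0w_t+\kappa\sum_{t_0\le s<t}e^{\eta(t-s)}\|\Delta_s\|+\kappa\sum_{t\le s<t_1}e^{-2\chi(s-t)}\|\Delta_s\|.$$
We have $w_s\le e^{-2\eta(t-s)}w_t$ for $s<t$, and $w_s\le e^{\chi(s-t)}w_t$ for $s\ge t$. For $x'\ne x$, the number $b=\max_t\|\Delta_t\|/w_t$ therefore satisfies
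$$b\le K_0+\kappa b\left[(1-e^{-\eta})^{-1}+(1-e^{-\chi})^{-1}\right].$$
Choose $\kappa$ so that the last term is at most $b/2$. ∎

In the definition of $h_\mu$, time tends to infinity before the resolution is refined. The key estimate is that reversing these limits does not increase the value.

**Lemma 3.** *For every invariant probability measure $\mu$,*
$$\limsup_{\ell\to\infty}\ \limsup_{k\to\infty}\ \frac1\ell H\big(Q_k(x_\ell)\mid Q_k(x_0)\big)\le h_\mu .$$

*Proof.* Revealing whether $\lambda_{\min}>2\chi$ costs at most $\log2$. By Lemma 1, the set where this fails contributes at most $\mu(\lambda_{\min}\le2\chi)(C+(n+1)\Lambda\ell)$. Its measure vanishes as $\chi\to0$, and entropy is affine. We may therefore assume $\lambda_{\min}>2\chi$ almost everywhere.

Set $c=\chi/(8\Lambda)$ and $\theta=1-c$. Fix an integer $J\ge1$, then $\eta\le\chi/(8J)$, and take $\alpha$ from Lemma 2. We write $e_k$ for any error bounded by $C\eta k+o(k)$ as $k\to\infty$, where $C$ depends only on $n$.

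*Step 1: a past and a future that are nearly independent.* Let $L=\lceil2k/\chi\rceil$. For $1\le j\le J$, consider
$$F=\alpha_{[0,L)},\qquad P=\big(Q_{2k}(x_{-jL}),\ \alpha_{[-jL,0)}\big).$$
Fact 2 gives $I(\alpha_{[-jL,0)};F)=o(k)$. By stationarity, the rest of $I(P;F)$ equals
$$I\big(Q_{2k}(x_0);\alpha_{[jL,(j+1)L)}\mid\alpha_{[0,jL)}\big).$$
These terms sum over $j$ to at most $H(Q_{2k}(x_0))\le2nk+C$. We fix $j$, depending on $k$, such that $I(P;F)\le2nk/J+o(k)$. Define
$$I_F(r)=I(Q_r(x);F),\qquad H_P(r)=H(Q_r(x)\mid P),\qquad d(r)=I_F(r)-H_P(r).$$
Since $I_F(k)\le I(P;F)+H_P(k)$,
$$d(k)\le2nk/J+o(k). \tag{4}$$

For a scale $r\in\{k,\theta k,\dots,\theta^Jk\}$, let $\bar x$ be a copy of $x$ given $Q_{\theta r}(x)$. Then $\bar x\sim\mu$. For functions of $x$, conditioning on $\bar x$ is the same as conditioning on $Q_{\theta r}(x)$. Let $\pi_t$ be the orthogonal projection with kernel $E^{cs}(\bar x_t)$, and define the quantized unstable coordinate
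$$U_t=Q_r(\pi_tx_t).$$
In the rest of the proof, derivatives and projections are taken along the orbit of $\bar x$. Note that $\pi_t\Pi^u=\pi_t$ and $\Pi^u\pi_t=\Pi^u$.

Put $\tau=\lfloor r/(4\Lambda)\rfloor$. If $x,x',\bar x$ share a $Q_{\theta r}$-cell, then $\bar\Delta_t=D\Phi_t(\bar x)\Delta_0$ satisfies
$$\|\Delta_t-\bar\Delta_t\|\le ne^{\Lambda\tau-2\theta r}\le ne^{-r},\qquad |t|\le\tau. \tag{5}$$

*Step 2: the future nearly determines $U$.* Let $0\le m\le cr/\Lambda$, so that $\chi(\tau-m)\ge cr-1$. Let $x'$ be a copy of $x$ given $(F,\bar x)$. With probability at least $1-3\eta$, the points $x_0,x_L,\bar x_\tau$ lie in $\Gamma$. Since $\chi(L-\tau)\ge k$, Lemma 2 and (5) then give $\|\bar\Delta_\tau\|\le CK_0e^{\eta k-\theta r}$. Hence
$$\|\pi_m\bar\Delta_m\|\le\|D\Phi_{m-\tau}\Pi^u\bar\Delta_\tau\|\le CK_0^2e^{\eta k-r}.$$
On the remaining event we use $\|\Delta_m\|\le\operatorname{diam}\mathcal X$. Lemma 1 and (5) yield $H(U_m\mid F,\bar x)\le e_k$.

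Lemma 1 also bounds $H(U_m\mid Q_r(x_m),\bar x)$ and $H(Q_{\theta r}(x)\mid Q_r(x_m))$ by constants, the latter because $\Lambda m\le cr$. Consequently,
$$\begin{aligned}H(U_m\mid\bar x)&\le I(Q_r(x_m);F\mid Q_{\theta r}(x))+e_k\\&\le I(Q_r(x_m);F)-I_F(\theta r)+e_k\\&\le H(\alpha_{[0,m)})+I_F(r)-I_F(\theta r)+e_k .\end{aligned} \tag{6}$$
The last line uses stationarity and the fact that $F$ is a function of $\alpha_{[0,m)}$ and $\alpha_{[m,m+L)}$.

*Step 3: the past nearly determines the other coordinates.* Let $x'$ be a copy of $x$ given $(P,U_0,\bar x)$. With probability at least $1-4\eta$, the points $x_{-jL},x_0,\bar x_{-\tau},\bar x_0$ lie in $\Gamma$. We have $2\eta JL\le k$ and $\chi\tau\ge cr-1$. On this event, Lemma 2 and (5) give $\|\bar\Delta_{-\tau}\|\le CK_0e^{-r}$. From
$$\Delta_0=D\Phi_\tau\Pi^{cs}\bar\Delta_{-\tau}+\Pi^u\pi_0\Delta_0$$
we obtain $\|\Delta_0\|\le CK_0^2e^{\eta k-r}$. As before, $H(Q_r(x)\mid P,U_0,\bar x)\le e_k$. Thus
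$$H(U_0\mid\bar x)\ge H(Q_r(x)\mid P,\bar x)-e_k\ge H_P(r)-H_P(\theta r)-e_k. \tag{7}$$

Comparing (7) with (6) at $m=0$ gives $d(r)\ge d(\theta r)-e_k$. Sum this over $r=\theta k,\dots,\theta^Jk$ and use $d(s)\ge-ns-C$ at the coarsest scale:
$$d(\theta k)\ge-n\theta^Jk-Je_k .$$
From now on take $r=k$, fix $\ell$, and let $M=\ell\lfloor ck/(\Lambda\ell)\rfloor$. The last bound, together with (4), (6), and (7), gives
$$H(U_M\mid\bar x)-H(U_0\mid\bar x)\le h_\mu M+\left(\frac{2n}J+n\theta^J+CJ\eta\right)k+o(k). \tag{8}$$

*Step 4: splitting (8) into blocks of length $\ell$.* Let $0\le t\le M-\ell$. Write $\omega(\ell)$ for any term of the form $C+C\,\mathbb E\min\{\Lambda\ell,\log K\}$. It is independent of $k$ and $t$, and is $o(\ell)$ by dominated convergence.

We have $\pi_t\bar\Delta_t=\pi_tD\Phi_{-\ell}\,\pi_{t+\ell}\bar\Delta_{t+\ell}$. The operator $\pi_tD\Phi_{-\ell}=\pi_tD\Phi_{-\ell}\Pi^u$ has norm at most $\min\{e^{\Lambda\ell},K(\bar x_{t+\ell})\}$. Lemma 1 and (5) give
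$$H(U_t\mid U_{t+\ell},\bar x)\le\omega(\ell).$$
Next, $\bar\Delta_{t+\ell}=D\Phi_\ell\Pi^{cs}\bar\Delta_t+\Pi^u\pi_{t+\ell}\bar\Delta_{t+\ell}$. A copy of $x$ given $(Q_k(x_t),U_{t+\ell},\bar x)$ therefore satisfies
$$e^k\|\Delta_{t+\ell}\|\le C\min\{e^{\Lambda\ell},\ e^{\eta\ell}K(\bar x_t)+K(\bar x_{t+\ell})\},$$
and so
$$H(Q_k(x_{t+\ell})\mid Q_k(x_t),U_{t+\ell},\bar x)\le(n+1)\eta\ell+\omega(\ell).$$
Finally, $H(Q_{\theta k}(x)\mid Q_k(x_t))$ and $H(U_t\mid Q_k(x_t),\bar x)$ are bounded by constants. Stationarity and these bounds give
$$\begin{aligned}H(Q_k(x_\ell)\mid Q_k(x_0))&\le H(Q_k(x_{t+\ell})\mid Q_k(x_t),\bar x)+C\\&\le H(U_{t+\ell}\mid U_t,\bar x)+(n+1)\eta\ell+\omega(\ell)\\&\le H(U_{t+\ell}\mid\bar x)-H(U_t\mid\bar x)+(n+1)\eta\ell+\omega(\ell).\end{aligned}$$
Sum over $t=0,\ell,\dots,M-\ell$, apply (8), and divide by $M$:
$$\limsup_{k\to\infty}\frac{H(Q_k(x_\ell)\mid Q_k(x_0))}\ell\le h_\mu+\frac\Lambda c\left(\frac{2n}J+n\theta^J+CJ\eta\right)+(n+1)\eta+\frac{\omega(\ell)}\ell .$$
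Let $\ell\to\infty$, then $\eta\to0$, then $J\to\infty$. ∎

### B. Memory of the Optimal Filter

Let $\mathcal G_{s,t}$ be generated by $z^0(s)$ and $Y_{[s,t]}$. It determines $z^0$ on $[s,t]$, so it grows with the interval, and $\mathcal G_{-\ell,0}\uparrow\mathcal Y$. For integers $\ell\ge0$, put
$$i_\ell(\sigma)=I(x;Y_{[0,1]}\mid\mathcal G_{-\ell,0}).$$
Given $x$, future measurements are independent of past ones. Hence $i_\ell$ decreases to a limit $i_\infty$. For integers $\ell\le\ell'$ and $\tau\ge1$, the chain rule gives
$$I(x;Y_{[0,\tau]}\mid\mathcal G_{-\ell,0})=\sum_{j<\tau}i_{\ell+j},\qquad I(Y_{[0,\tau]};\mathcal G_{-\ell',0}\mid\mathcal G_{-\ell,0})\le\tau(i_\ell-i_\infty). \tag{9}$$

**Lemma 4.** *We have $\lim_{\sigma\to0}i_\infty(\sigma)=h_\mu$ and $\lim_{\ell\to\infty}\sup_{\sigma>0}\,(i_\ell(\sigma)-i_\infty(\sigma))=0$.*

*Proof. Lower bound.* Let $\beta$ be a finite grid partition of $\mathcal X$ with $\mu$-null boundaries. By (9),
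$$H(\beta_{[0,\ell)})\le I(x;z^0(0))+\sum_{j<\ell}i_j+\ell\,H(\beta(x)\mid z^0(0)).$$
The first term is finite, so $h_\mu(\beta)\le i_\infty+H(\beta(x)\mid z^0(0))$. The last entropy vanishes as $\sigma\to0$, by (2) and Fano's inequality. Refining $\beta$ gives $\liminf_{\sigma\to0}i_\infty\ge h_\mu$.

*Upper bound.* Fix $\eta>0$ and put $k=\log(1/\sigma)$. Let $\Omega$ be the event that $\|D\Phi_j(x)\Pi^{cs}\|$ and $\|D\Phi_{-j}(x_\ell)\Pi^u\|$ are at most $e^{\eta\ell}$ for $0\le j\le\ell$. By Fact 1 and invariance, $\mathbb P(\Omega^c)\to0$ as $\ell\to\infty$. Define
$$V=\big(1_\Omega,\ Q_{k+2\eta\ell}(x),\ Q_{k+2\eta\ell}(x_\ell),\ Q_{k+\Lambda\ell}(1_{\Omega^c}x)\big).$$
Bound the second and fourth entries by Lemma 1 and (2), and the third by Lemma 3. This gives
$$\limsup_{\sigma\to0}H(V\mid z^0(0))\le\big(h_\mu+2(n+1)\eta\big)\ell+o(\ell).$$

Consider two points with the same $V$. For fixed $\ell$ and integers $0\le t\le\ell$,
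$$\Delta_t=D\Phi_t(x)\Pi^{cs}\Delta_0+D\Phi_{t-\ell}(x_\ell)\Pi^u\Delta_\ell+O(\sigma^2).$$
For small $\sigma$, their distance throughout $[0,\ell]$ is thus at most $C\sigma e^{-\eta\ell}$ on $\Omega$. On $\Omega^c$ it is at most $C\sigma$, by the fourth entry of $V$. Using one representative for each value of $V$ in (3),
$$I(x;Y_{[0,\ell]}\mid V,z^0(0))\le C\ell\big(e^{-2\eta\ell}+\mathbb P(\Omega^c)\big)=o(\ell).$$
By (9), $\ell i_\ell\le I(x;Y_{[0,\ell]}\mid z^0(0))$, which is at most $H(V\mid z^0(0))$ plus the last quantity. Since $\eta$ is arbitrary,
$$\limsup_{\ell\to\infty}\limsup_{\sigma\to0}i_\ell\le h_\mu .$$
This proves the first assertion. By monotonicity in $\ell$, it also gives, for each $\delta>0$, numbers $\ell_0,\sigma_0$ such that $i_\ell-i_\infty\le\delta$ whenever $\ell\ge\ell_0$ and $\sigma<\sigma_0$.

*The range $\sigma\ge\sigma_0$.* Regard $\bar i_\ell=I(x;Y_{[0,\ell]})/\ell$ as a function of $s=\sigma^{-2}$. We have
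$$i_\ell\le\bar i_\ell\le\frac1\ell\Big(I(x;z^0(0))+\sum_{j<\ell}i_j\Big),$$
so $\bar i_\ell\to i_\infty$ pointwise. A measurement with parameter $s+s'$ is equivalent to two measurements with independent noises and parameters $s$ and $s'$. Hence, by (3),
$$0\le\bar i_\ell(s+s')-\bar i_\ell(s)\le s'\sup\|h\|^2/2 .$$
The functions $\bar i_\ell$ are therefore equi-Lipschitz, and converge uniformly on $(0,\sigma_0^{-2}]$. ∎

We now pass from information about future outputs to estimates of the state.

**Theorem 1 (Noise-uniform forgetting).** *Under Assumptions 1–3,*
$$\lim_{\ell\to\infty}\ \sup_{\sigma>0}\ \frac1\sigma\big\|\mathbb E[x\mid\mathcal Y]-\mathbb E[x\mid\mathcal G_{-\ell,0}]\big\|_2=0 .$$

*Proof.* Fix an integer $\tau\ge1$. For $\ell\le\ell'$, write $\mathcal G=\mathcal G_{-\ell,0}$ and $\mathcal G'=\mathcal G_{-\ell',0}$. On $[0,\tau]$, define
$$u(t)=\sigma^{-1}\big(h(x_t)-h(\Phi_t(\tilde x(0)))\big),\qquad dO=u\,dt+dW .$$
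Then $\mathcal G$ and $O$ generate $\mathcal G_{-\ell,\tau}$. By (2), $u$ and $\dot u$ are bounded by $C_\tau\|v(0)\|$. The laws of $u$ are thus tight in $L^2[0,\tau]$, uniformly in $\sigma$.

Let $\mathcal Bu=\int_0^\tau e^{A_0(\tau-t)}B_0u\,dt$. The observer equation gives
$$T_0(x_\tau)=b+\sigma\mathcal Bu-\sigma e^{A_0\tau}v(0)$$
for a $\mathcal G$-measurable vector $b$. Put $\psi(u)=\sigma^{-1}(S_0(b+\sigma\mathcal Bu)-S_0(b))$. This map vanishes at zero and is Lipschitz, uniformly in $b$ and $\sigma$. Moreover,
$$\|x_\tau-S_0(b)-\sigma\psi(u)\|_2\le C\sigma\|e^{A_0\tau}\|, \tag{10}$$
with $C$ independent of $\tau$. We claim that
$$\big\|\mathbb E[\psi(u)\mid\mathcal G',O]-\mathbb E[\psi(u)\mid\mathcal G,O]\big\|_2\to0 \tag{11}$$
along every sequence $(\ell,\ell',\sigma)$ with $\ell\to\infty$.

Let $\nu,\nu'$ be the conditional laws of $u$ given $\mathcal G,\mathcal G'$. For a finite measure $\lambda$, possibly vector-valued, write $\mathsf P\lambda=\int P_u\,\lambda(du)$. By (9), Lemma 4, and Pinsker's inequality, $\|\mathsf P\nu-\mathsf P\nu'\|_{\rm TV}\to0$ in probability.

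Let $\mathsf d$ be the transport distance with cost $\min\{1,\|u-u'\|_{L^2}\}$, which metrizes weak convergence. Since $\|P_u-P_{u'}\|_{\rm TV}\le\|u-u'\|_{L^2}$, the map $\mathsf P$ is continuous from $\mathsf d$ to total variation. It is injective, because it multiplies the characteristic functional by a nonvanishing factor. It therefore has a uniformly continuous inverse on the image of any compact set. By tightness, Markov's inequality, and Prokhorov's theorem, $\nu$ and $\nu'$ lie in a fixed compact set with arbitrarily high probability. Hence $\mathsf d(\nu,\nu')\to0$ in probability.

Since $\|\psi(u)\|\le C_\tau\|v(0)\|$, it suffices to prove (11) with $\psi$ projected onto a ball of fixed radius $R$. The two conditional expectations are then the densities $m=d\mathsf P(\psi\nu)/d\mathsf P\nu$ and $m'=d\mathsf P(\psi\nu')/d\mathsf P\nu'$, evaluated at $O$. The map $u\mapsto\psi(u)P_u$ is bounded and Lipschitz in total variation, so
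$$\int\|m-m'\|\,d\mathsf P\nu'\le R\|\mathsf P\nu-\mathsf P\nu'\|_{\rm TV}+\|\mathsf P(\psi\nu)-\mathsf P(\psi\nu')\|_{\rm TV}\le C_R\,\mathsf d(\nu,\nu').$$
Boundedness now gives (11).

Combine (10) and (11), let $\ell'\to\infty$ by martingale convergence, and shift time by $\tau$. The limit superior in the theorem is then at most $C\|e^{A_0\tau}\|$. Finally, let $\tau\to\infty$. ∎

### C. Synthesis of the Observer

Fix $\delta>0$. By Theorem 1, choose $\ell$ such that
$$\|\mathbb E[x|\mathcal Y]-\mathbb E[x|\mathcal G_{-\ell,0}]\|_2\le\delta\sigma\qquad\text{for all }\sigma>0. \tag{12}$$
We make four further approximations. None of the choices depends on $\sigma$.

**1) Finitely many features.** Let $g_1,g_2,\dots$ be an orthonormal basis of $L^2([-\ell,0];\mathbb R^p)$ whose first elements span the rows of $e^{-A_0t}B_0$. For large $m$, define
$$\zeta=\Big(\Sigma_0^{-1/2}z^0(-\ell),\ \int g_1^\top dY,\ \dots,\ \int g_m^\top dY\Big)=\Theta(x)+\sigma\xi\ \in\mathbb R^{n_\zeta}.$$
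Here $\xi$ is standard Gaussian and independent of $x$. The vector $z^0(0)$ is a linear function of $\zeta$. Conversely, $\zeta$ is a linear function of $z^0(0)$ and the $m$ integrals. In particular, $\tilde x(0)=S_1(\zeta)$, where $S_1$ has some Lipschitz constant $\gamma_1$ and $S_1\circ\Theta=\mathrm{id}$ on $\mathcal X$.

Let $u(t)=\sigma^{-1}(h(x_t)-h(\Phi_{t+\ell}(\tilde x(-\ell))))$ on $[-\ell,0]$. The argument for (3), applied to the omitted coefficients, gives
$$I(x;\mathcal G_{-\ell,0}\mid\zeta)\le\frac12\,\mathbb E\sum_{j>m}\langle g_j,u\rangle^2 .$$
The right side tends to zero uniformly in $\sigma$ as $m\to\infty$, because $u/\|v(-\ell)\|$ lies in a fixed compact subset of $L^2$.

Project $(x-S_1(\zeta))/\sigma$ onto a large ball. By (2), this changes it little in $L^2$, uniformly in $m$ and $\sigma$. Pinsker's inequality bounds the difference between its conditional means given $\mathcal G_{-\ell,0}$ and given $\zeta$. For a sufficiently large $m$, we obtain
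$$\|\mathbb E[x|\mathcal G_{-\ell,0}]-\mathbb E[x|\zeta]\|_2\le\delta\sigma. \tag{13}$$

**2) A Lipschitz decoder.** For $q=(\zeta,\sigma)$ with $\sigma>0$, put $\xi_q(x)=(\zeta-\Theta(x))/\sigma$. Let $\langle\cdot\rangle_q$ denote the mean under the posterior, which is proportional to $e^{-\|\xi_q(x)\|^2/2}\mu(dx)$. For $R>1$, define
$$\mathcal A=\{q:\langle e^{\|\xi_q\|^2/4}\rangle_q\le R\},\qquad\varphi(q)=\langle x\rangle_q-S_1(\zeta).$$
Since $\|x-S_1(\zeta)\|\le\gamma_1\sigma\|\xi_q\|$, Jensen's inequality gives $\|\varphi(q)\|\le b\sigma$ on $\mathcal A$, where $b=2\gamma_1\sqrt{\log R}$.

We show that $\varphi$ is Lipschitz on $\mathcal A$. Let $q,q'\in\mathcal A$ and $s=\|q-q'\|/\sigma$. If $s\le1/48$, then $\|\xi_{q'}-\xi_q\|\le2s(1+\|\xi_q\|)$. The weight $w=\exp((\|\xi_q\|^2-\|\xi_{q'}\|^2)/2)$ therefore satisfies
$$|\log w|\le6s(1+\|\xi_q\|^2),\qquad\langle(1+\|\xi_q\|)\,|w-1|\rangle_q\le CRs .$$
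For $s$ below a constant $s_0(R)>0$, we thus have $\langle w\rangle_q\ge1/2$ and
$$\|\langle x\rangle_{q'}-\langle x\rangle_q\|=\frac{\|\langle(x-\langle x\rangle_q)(w-1)\rangle_q\|}{\langle w\rangle_q}\le C_R\,\sigma s=C_R\|q-q'\|.$$
For $s\ge s_0$, we instead use $\|\varphi(q)-\varphi(q')\|\le b(\sigma+\sigma')\le b(1+2/s_0)\|q-q'\|$.

Extend $\varphi|_{\mathcal A}$ to a Lipschitz map on $\mathbb R^{n_\zeta}\times[0,\infty)$, project its value onto the ball of radius $b\sigma$, and add $S_1(\zeta)$. The resulting map $\Psi(\zeta,\sigma)$ is jointly Lipschitz. It equals the posterior mean on $\mathcal A$, and $\Psi(\zeta,0)=S_1(\zeta)$.

Markov's inequality gives $\mathbb P((\zeta,\sigma)\notin\mathcal A)\le2^{n_\zeta/2}/R$, and (2) gives $\|\varphi(\zeta,\sigma)\|_4\le C\sigma$. For large $R$, Hölder's inequality yields
$$\|\Psi(\zeta,\sigma)-\mathbb E[x|\zeta]\|_2\le(b+C)\,\sigma\,(2^{n_\zeta/2}/R)^{1/4}\le\delta\sigma. \tag{14}$$

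**3) Estimating the noise level.** For $t\le0$, let $\tilde y(t)=h(\Phi_t(\tilde x(0)))$. Then $\|y(t)-\tilde y(t)\|\le C\sigma e^{\Lambda|t|}\|v(0)\|$. For $g$ in $\mathcal H=L^2((-\infty,0],e^{2(\Lambda+1)|t|}dt;\mathbb R^p)$, define the residual
$$\rho(g)=\int g^\top(dY-\tilde y\,dt).$$
The Cauchy-Schwarz inequality shows that
$$\|\rho(g)\|_2\le C\sigma\|g\|_{\mathcal H}, \tag{15}$$
and that $\int g^\top\tilde y\,dt$ is a Lipschitz function of $z^0(0)$.

Extend the $g_j$ by zero. For $m'\ge m$, set $\hat\sigma=(\frac1{m'}\sum_{j\le m'}\rho(g_j)^2)^{1/2}$. The vector $(\rho(g_j)/\sigma)_{j\le m'}$ is a standard Gaussian vector plus a term of norm at most $C_\ell\|v(0)\|$, by Bessel's inequality. Hence $\|\hat\sigma-\sigma\|_2\le C_\ell\,\sigma/\sqrt{m'}$. Since $\Psi$ is already fixed, a large $m'$ gives
$$\|\Psi(\zeta,\hat\sigma)-\Psi(\zeta,\sigma)\|_2\le\delta\sigma. \tag{16}$$
We can write $\Psi(\zeta,\hat\sigma)=\Xi(z^0(0),\rho(g_1),\dots,\rho(g_{m'}))$, where $\Xi$ is Lipschitz and does not depend on $\sigma$.

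**4) Realization by first-order lags.** Fix $a>\max\{\Lambda,\|A_0\|\}$, and let
$$A=\operatorname{diag}\big(A_0,-(a+1)I_p,\dots,-(a+N)I_p\big),\qquad B=[B_0^\top,I_p,\dots,I_p]^\top. \tag{17}$$
Then $A$ is Hurwitz. The pair $(A,B)$ is controllable, since its blocks are controllable and have disjoint spectra. The new states at time $0$ are $\int_{-\infty}^0e^{(a+i)t}dY$.

The functions $e^{(a+i)t}$, $i\ge1$, with vector coefficients, span a dense subspace of $\mathcal H$. Indeed, a function orthogonal to all of them defines a finite measure that annihilates every polynomial in $e^t$, and hence vanishes. Choose $\hat g_j$ close to $g_j$ in the span of the first $N$ of these functions, and define
$$S(z(0))=\Xi\big(z^0(0),\rho(\hat g_1),\dots,\rho(\hat g_{m'})\big).$$
Each $\rho(\hat g_j)$ is a linear function of the new states minus a Lipschitz function of $z^0(0)$. Thus $S$ is a globally Lipschitz map. By (15), for large $N$ the $\hat g_j$ can be chosen so that
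$$\|S(z(0))-\Psi(\zeta,\hat\sigma)\|_2\le\delta\sigma. \tag{18}$$
In the absence of noise, $\tilde y=y$ for every $x\in\mathcal X$, so all residuals vanish. Therefore $S(T(x))=\Psi(\Theta(x),0)=x$.

Adding (12), (13), (14), (16), and (18), and using (1) with $25\delta^2=\varepsilon$, we arrive at the main result.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\varepsilon>0$. For every sufficiently large $N$ there is a map $S$, independent of $\sigma$, such that $S$ and the pair (17) form a Lipschitz KKL observer with*
$$R_*(\sigma)\le R_S(\sigma)\le R_*(\sigma)+\varepsilon\sigma^2\qquad\text{for all }\sigma>0 .$$

**Corollary 1.** *If $h_\mu>0$, then for any $\varepsilon,\bar\sigma>0$ one Lipschitz KKL observer satisfies $R_S(\sigma)\le(1+\varepsilon)R_*(\sigma)$ for all $\sigma\in(0,\bar\sigma]$.*

*Proof.* Use (3) with $\hat y(t)=h(\Phi_t(\mathbb E[x|\mathcal G_{-\ell,0}]))$ and let $\ell\to\infty$. This gives $i_\infty\le CR_*/\sigma^2$. By Lemma 4, $R_*/\sigma^2$ is bounded away from zero for small $\sigma$. Since noise can be added to a measurement, $R_*$ is nondecreasing, so such a bound holds on all of $(0,\bar\sigma]$. Apply Theorem 2. ∎

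The entropy condition cannot simply be dropped. On a periodic orbit, averaging over past periods gives $R_*=0$, whereas $R_S>0$.

**Remark 1 (Neural networks).** Let $\gamma$ be the Lipschitz constant of $S$. For every $\underline\sigma>0$, some ReLU network with Lipschitz constant at most $\sqrt{n_z}\,\gamma$ has loss at most $R_*+2\varepsilon\sigma^2$ for all $\sigma\ge\underline\sigma$.

To see this, project $S$ onto a ball containing $\mathcal X$, which does not increase the loss. Interpolate it linearly on a fine Kuhn triangulation of a large cube, and clip the input to that cube. Each partial derivative of the interpolant is a difference quotient of a $\gamma$-Lipschitz map, and the result is a ReLU network [25]. For large $\sigma$, boundedness gives the required loss. On the remaining compact range of $\sigma$, the laws of $z(0)$ are tight, so the losses converge uniformly.

## IV. Case Study

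We first verify Assumption 3 in two cases. When $y=x$, take $A_0=-a_0I$ and $B_0=a_0I$. The map
$$T_0(x)-x=\int_0^\infty a_0e^{-a_0t}(x_{-t}-x)\,dt$$
has Lipschitz constant $O(1/a_0)$, so $T_0$ has a Lipschitz left inverse for large $a_0$.

For the Lorenz system of [8] with its second and third coordinates measured, the same fast lags reproduce those two coordinates up to a small Lipschitz error. The first coordinate is exactly the output of the lag $10/(s+10)$ driven by the second. Theorem 2 therefore applies to every invariant distribution on the Lorenz attractor. We have not verified Assumption 3 for the single output used in [8].

We next show that the Lipschitz map in Theorem 2 cannot in general be chosen smooth. Consider a two-branch affine Smale horseshoe with expansion $e^\lambda>2$. Embed its unit-time suspension flow in $\mathbb R^n$, and let $\mathcal X$ be the suspended horseshoe. Let $\mu$ be its measure of maximal entropy, so that $h_\mu=\log2$, and take $y=x$.

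Duncan's theorem [26] states that (3) is an equality when $\hat y$ is the causal conditional mean of $y$. Hence $i_\infty=R_*/(2\sigma^2)$. By Lemma 4, the observer of Theorem 2 satisfies
$$\limsup_{\sigma\to0}R_S(\sigma)/\sigma^2\le2\log2+\varepsilon. \tag{19}$$

Now let $(A,B,S)$ be any Lipschitz KKL observer, of any order, with $S$ of class $C^1$. Let $\mathbf e$ be a unit unstable vector at $x\in\mathcal X$. The point $x$ is a limit of other points of $\mathcal X$ on its unstable curve, and for these $\|\Delta_{-t}\|\le Ce^{-\lambda t}\|\Delta_0\|$. Differentiating $S\circ T=\mathrm{id}$ along them gives
$$\mathbf e=\int_0^\infty G_x(t)\,D\Phi_{-t}(x)\mathbf e\,dt,\qquad G_x(t)=DS(T(x))e^{At}B .$$
By the Cauchy-Schwarz inequality, $\int_0^\infty\|G_x\|_F^2\,dt\ge1/\mathcal I(x)$, where $\mathcal I(x)=\int_0^\infty\|D\Phi_{-t}(x)\mathbf e\|^2dt$. Along an orbit,
$$\frac1{\mathcal I(x_t)}=\frac d{dt}\log\int_{-\infty}^t\|D\Phi_s(x)\mathbf e\|^2ds .$$
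The last integral is within constant factors of $e^{2\lambda t}$. Averaging over time gives $\mathbb E[1/\mathcal I]=2\lambda$. Fatou's lemma then yields
$$\liminf_{\sigma\to0}R_S(\sigma)/\sigma^2\ge\mathbb E\int_0^\infty\|G_x\|_F^2\,dt\ge2\lambda. \tag{20}$$
The ratio of (20) to (19) is unbounded as $\lambda$ grows. Thus no choice of the LTI part makes a $C^1$ left inverse nearly optimal at all noise levels, although a Lipschitz one is.

## V. Conclusions and Discussions

Whenever a Lipschitz KKL observer exists, one can be found that is as close as desired to the optimal nonlinear filter, at all noise levels at once. It still converges exactly and exponentially in the absence of noise. The retuning of the Lipschitz bound with the noise level, reported in [8] for a fourth-order observer, is therefore not inherent to the KKL structure. The result also supports training a single Lipschitz-bounded map on data with mixed noise levels, with the loss weighted by $\sigma^{-2}$. For large enough order and Lipschitz bound, the minimum of the expected weighted loss is within $\varepsilon$ of its Bayes value, whatever the mixture.

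The proof gives no rate for the order or the Lipschitz constant in terms of $\varepsilon$, and both may depend on $\mu$. Such rates will likely require quantitative hypotheses on the dynamics. Systems with control inputs or process noise are not covered.

## References

[1] D. Luenberger, "Observers for multivariable systems," *IEEE Trans. Autom. Control*, vol. 11, pp. 190–197, 1966.

[2] N. Kazantzis and C. Kravaris, "Nonlinear observer design using Lyapunov's auxiliary theorem," *Syst. Control Lett.*, vol. 34, pp. 241–247, 1998.

[3] V. Andrieu and L. Praly, "On the existence of a Kazantzis-Kravaris/Luenberger observer," *SIAM J. Control Optim.*, vol. 45, pp. 432–456, 2006.

[4] L. Brivadis, V. Andrieu, P. Bernard, and U. Serres, "Further remarks on KKL observers," *Syst. Control Lett.*, vol. 172, 105429, 2023.

[5] V. Andrieu, "Convergence speed of nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 52, pp. 2831–2856, 2014.

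[6] V. Andrieu, P. Bernard, L. Brivadis, L. Praly, and C. Wolf, "Provable state estimation with recurrent models," arXiv:2611.09217, 2026.

[7] L. C. Ramos, F. Di Meglio, V. Morgenthaler, L. F. F. da Silva, and P. Bernard, "Numerical design of Luenberger observers for nonlinear systems," in *Proc. IEEE CDC*, 2020, pp. 5435–5442.

[8] W. Tang, "Synthesis of data-driven nonlinear state observers using Lipschitz-bounded neural networks," arXiv:2310.03187, 2023.

[9] R. Wang and I. Manchester, "Direct parameterization of Lipschitz-bounded deep networks," in *Proc. ICML*, 2023.

[10] M. Buisson-Fenet, L. Bahr, V. Morgenthaler, and F. Di Meglio, "Towards gain tuning for numerical KKL observers," *IFAC-PapersOnLine*, vol. 56, pp. 4061–4067, 2023.

[11] M. U. B. Niazi et al., "KKL observer synthesis for nonlinear systems via physics-informed learning," arXiv:2501.11655, 2025.

[12] H. Berin-Costain, H. Wang, K. Morris, and J. Liu, "Verifiable error bounds for physics-informed neural KKL observers," arXiv:2603.20434, 2026.

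[13] C. L. Galimberti, J. Peralez, D. Astolfi, V. Andrieu, and M. Nadri, "Learning a contracting KKL-observer with local optimal guarantees," arXiv:2605.13453, 2026.

[14] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, pp. 1150–1161, 1985.

[15] D. Sanz-Alonso and A. M. Stuart, "Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems," arXiv:1411.6510, 2014.

[16] L. Oljača, T. Kuna, and J. Bröcker, "Exponential stability and asymptotic properties of the optimal filter for signals with deterministic hyperbolic dynamics," arXiv:2103.01190, 2021.

[17] R. van Handel, "Discrete time nonlinear filters with informative observations are stable," arXiv:0807.1072, 2008.

[18] R. Mañé, "A proof of Pesin's formula," *Ergodic Theory Dynam. Systems*, vol. 1, pp. 95–102, 1981.

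[19] F. Ledrappier and L.-S. Young, "The metric entropy of diffeomorphisms, I and II," *Ann. of Math.*, vol. 122, pp. 509–574, 1985.

[20] L. Barreira, Y. Pesin, and J. Schmeling, "Dimension and product structure of hyperbolic measures," *Ann. of Math.*, vol. 149, pp. 755–783, 1999.

[21] S. Ben Ovadia and F. Rodriguez-Hertz, "Neutralized local entropy and dimension bounds for invariant measures," arXiv:2302.10874, 2023.

[22] J. M. C. Clark, D. L. Ocone, and C. Coumarbatch, "Relative entropy and error bounds for filtering of Markov processes," *Math. Control Signals Systems*, vol. 12, pp. 346–360, 1999.

[23] Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, and E. Simoncelli, "Blind denoising diffusion models and the blessings of dimensionality," arXiv:2602.09639, 2026.

[24] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.

[25] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," in *Proc. ICLR*, 2018.

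[26] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, pp. 215–220, 1970.
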